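# The Price of Topology for Personalized Local Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all agents compete with a single comparator, the local regret guarantee of decentralized coin-betting does not depend on the network. We ask whether this remains true when each agent has its own comparator and the guarantee couples these comparators in an arbitrary way. We prove that every guarantee achievable by a centralized learner is achievable on every connected graph of diameter $D$, up to a universal factor, once the horizon is at least $D\log_2 D$. This threshold has the optimal order. For long horizons the factor drops to $\sqrt{\pi/2}$, the little Grothendieck constant, and this value is approached along every sequence of graphs with growing diameter. Only the complete graph has factor one.

## I. Introduction

In decentralized online learning, $N$ agents occupy the vertices of a connected graph $\mathcal G$ of diameter $D$. At round $t$, agent $n$ plays $x_{n,t}\in\mathbb R^d$ and observes a subgradient $g_{n,t}$ of a convex $1$-Lipschitz loss $l_{n,t}$. It then sends one message, of any size, to each neighbor.

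Ortega and Jafarkhani [1] combine coin-betting [2] with gossip in this setting. Their Theorem 1 bounds the average *local* regret against a common comparator, and the bound is the same on every graph. By contrast, an agent's regret on the global loss must depend on the graph [3].

*Personal comparators.* Local regret charges each agent only for its own losses, so it is natural to give each agent its own comparator. For $u=(u_1,\dots,u_N)$, let
$$R_T(u):=\sum_{t=1}^T\sum_{n=1}^N\big[l_{n,t}(x_{n,t})-l_{n,t}(u_n)\big].$$
When all $u_n$ coincide, this is $N$ times the local regret of [1].

A **guarantee** is a function $B:(\mathbb R^d)^N\to[0,\infty]$ that is not identically infinite. It is **achievable** on $\mathcal G$ at horizon $T$ if some deterministic algorithm ensures $R_T(u)\le B(u)$ for all $u$ and all losses. Examples include parameter-free bounds in any norm, and minimax bounds over clustered, sparse or low-rank comparators.

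For such guarantees, one agent's gradients carry information about the other agents' comparators. On the complete graph all gradients are shared at once, which is the centralized setting. Our question is the following.

> If $B$ is achievable on the complete graph, which multiple of $B$ is achievable on $\mathcal G$?

*Multitask learning.* Centralized algorithms are known for particular guarantees, based on task variance or matrix norms [4]–[6]. The closest decentralized work is [7], which treats task variance on arbitrary graphs. In that model one agent is active per round and only its edges carry messages, and both the upper and lower bounds depend on the graph. We use the synchronous model of [1].

*Delayed feedback.* The standard general solution is to wait $D$ rounds for all gradients and interleave $D$ copies of the centralized algorithm. For bounds of order $\sqrt T$ this costs a factor $\sqrt D$, which is unavoidable if all feedback is late [8]. Delay-dependent factors also appear in multi-agent bounds [9], including comparator-adaptive ones [10]. We know of no earlier transfer of arbitrary guarantees with a factor independent of the network.

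*Contributions.*

- If $T\ge D\log_2D$, then $800B$ is achievable on $\mathcal G$, for every $B$, $N$ and $d$, with no additive term. No universal factor exists for $T=o(D\log D)$.
- On bounded comparators, $\sqrt{\pi/2}\,B+O(T^{3/7})$ is achievable.
- The constant $\sqrt{\pi/2}$ is sharp. A single missing edge already costs $\sqrt{9/8}$, and large stars cost at least $\sqrt{3/2}-o(1)$.

Section II describes the algorithm and the results. Section III collects the tools, and Section IV contains the proofs. Section V discusses implementation, and Section VI concludes.

## II. The re-centered betting algorithm

### A. High-level idea: local bets around a shared plan

An agent learns the others' gradients late, but it learns its own at once. We divide time into blocks. At the start of a block, the agents use old, commonly known gradients to compute a value function. They then bound it from above by a sum of $N$ terms, each depending on one agent's gradients in the coming block. Each agent earns its own term by betting alone.

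### B. Algorithm description

Call $c_{n,t}=-g_{n,t}$ the **coin** of agent $n$. Let $\Delta_n$ be the sum of its coins so far in the current block. After each block, the vectors $\Delta_n$ are flooded through the graph, which takes $D$ rounds. There are two variants.

- **Variant i.** Blocks have length $D$. Odd and even blocks are treated as two separate games, so each game's data is flooded while the other is played. In round $k$ of a block, agent $n$ plays $b_n+\epsilon_nh_k(\Delta_n)$, where $h_k$ is the betting function of Section III-B.
- **Variant ii.** Long blocks are separated by $D$ relay rounds. Inside a block, agent $n$ plays $b_n+\lambda_n\Delta_n$. On relay rounds it runs a separate gradient descent.

The centers $b_n$, endowments $\epsilon_n$ and step sizes $\lambda_n$ are reset for each block. They are specified in the proofs of Theorems 1 and 2.

### C. Summary of main results

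*1) A universal factor after a short warm-up.* Variant i achieves $800B$ (Theorem 1). In particular, constant regret at the origin is preserved. The warm-up of order $D\log D$ is necessary (Theorem 4).

*2) The long-run price.* Fix $d$. Let $\kappa(\mathcal G)$ be the infimum of all $\gamma>0$ with the following property. For every $r>0$, and all guarantees $B_T$ achievable on the complete graph at the horizons $T=1,2,\dots$, there are algorithms on $\mathcal G$ with
$$R_T(u)\le\gamma B_T(u)+o(\sqrt T),$$
uniformly over the losses and over $\|u\|\le r$. For every connected graph that is not complete, Theorems 2 and 3 give
$$1.06<\sqrt{9/8}\le\kappa(\mathcal G)\le\sqrt{\pi/2}<1.26 .$$
Moreover, $\kappa(\mathcal G)\to\sqrt{\pi/2}$ as $D\to\infty$.

## III. Preliminaries for the analysis

Norms are Euclidean. Write $c_t=(c_{n,t})_n$, $x_t=(x_{n,t})_n$, $G_t=\sum_{s\le t}c_s$, and $\mathcal C=\{c:\max_n\|c_n\|\le1\}$.

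### A. Reward, regret and fair coins

By convexity,
$$R_T(u)\le\langle G_T,u\rangle-\sum_{t}\langle c_t,x_t\rangle,\tag{1}$$
with equality for linear losses. The last sum is the **reward**.

A coin of round $t$ can first affect the decision of an agent at distance $k\ge1$ in round $t+k$. A finitely supported random sequence in $\mathcal C$ is **$\mathcal G$-fair** if each $c_{n,t}$ has mean zero given the coins that can affect $x_{n,t}$. On the complete graph we simply say **fair**. Short sequences are padded with zeros.

The next lemma is the easy direction of the duality in [11], [12].

**Lemma 1.** *Let $B$ be achievable on $\mathcal G$, and let $B^*(G)=\sup_u[\langle G,u\rangle-B(u)]$. Then $B^*$ is finite on $T\mathcal C$, and $\mathbb E B^*(G_T)\le0$ for every $\mathcal G$-fair sequence.*

*Proof.* For linear losses, the guarantee says that $B^*(G_T)$ is at most the reward. Under $\mathcal G$-fair coins the reward has mean zero. ∎

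### B. Coin-betting within a block

We use a shifted exponential potential [2], [11], with its betting function in the sense of [1]:
$$F_k(y)=\sqrt{\tfrac{D}{D+k}}\;e^{y^2/(2(D+k))},\qquad h_k(\Delta)=\tanh\!\Big(\tfrac{\|\Delta\|}{D+k}\Big)F_{k-1}(\|\Delta\|)\frac{\Delta}{\|\Delta\|},$$
where $h_k(0)=0$.

**Lemma 2.** *An agent that plays $h_k(\Delta_n)$ for $k=1,\dots,D$ earns at least $F_D(\|\Delta_n\|)-1$, evaluated at its final block sum.*

*Proof.* We have $F_k(y)=\mathbb E e^{\eta y-k\eta^2/2}$ for $\eta\sim\mathcal N(0,1/D)$. Since $\cosh\eta\le e^{\eta^2/2}$, it follows that $\frac12[F_k(y+1)+F_k(y-1)]\le F_{k-1}(y)$.

Let $\|c\|\le1$, $y=\|\Delta\|$ and $s=\langle c,\Delta\rangle/y$, with $s=0$ if $y=0$. Then $\|\Delta+c\|^2\le y^2+2ys+1$. Convexity of the exponential gives
$$F_k(\|\Delta+c\|)\le\tfrac{1+s}2F_k(y+1)+\tfrac{1-s}2F_k(y-1)\le F_{k-1}(y)\Big(1+s\tanh\tfrac y{D+k}\Big).$$
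The right side equals $F_{k-1}(y)+\langle c,h_k(\Delta)\rangle$. Sum over $k$ and use $F_0(0)=1$. ∎

Call a finitely supported random vector $X\in D\mathcal C$ **admissible** if $\mathbb EX=0$ and $\mathbb EF_D(\|X_n\|)\le1$ for every $n$. The dependence between agents is unrestricted.

**Lemma 3.** *Let $\varphi$ be bounded on $D\mathcal C$, and let $v_0$ be the supremum of $\mathbb E\varphi(X)$ over admissible $X$. There are $b$ and $\epsilon_1,\dots,\epsilon_N\ge0$ for which a block of Variant i always earns at least $\varphi(\Delta)-v_0$.*

*Proof.* Let $v(y,z)$ be the supremum of $\mathbb E\varphi(X)$ over finitely supported $X\in D\mathcal C$ with $\mathbb EX=y$ and $\mathbb EF_D(\|X_n\|)-1\le z_n$ for all $n$. This function is concave and nondecreasing in $z$. It is finite near $(0,0)$ because $F_D(0)<1$. Hence it has a supergradient $(b,\epsilon)$ at $(0,0)$, with $\epsilon\ge0$. Taking $X\equiv\Delta$ gives
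$$\varphi(\Delta)\le v_0+\langle b,\Delta\rangle+\sum_n\epsilon_n\big(F_D(\|\Delta_n\|)-1\big).$$
Now apply Lemma 2. ∎

### C. Reading bits from a random walk

Let $1\le s\le\tau$. Split $\tau$ independent uniform signs into $s$ intervals of length $\lfloor\tau/s\rfloor$, ignoring the remainder. The **bit** of an interval is the sign of its sum, with ties broken by a fresh uniform sign.

The bits are independent and uniform. Given all bits, the sum over an interval has mean $\mu(s,\tau)/s$ times its bit, where
$$\mu(s,\tau)\ge\sqrt{s\tau/6}.\tag{2}$$
Indeed, a sum of $m$ signs has variance $m$ and fourth moment at most $3m^2$. By Hölder's inequality its mean absolute value is at least $\sqrt{m/3}$.

### D. The little Grothendieck inequality

For $d=1$ the next lemma is the classical $\pi/2$ theorem; see [13], [14]. We include the proof for blocks.

**Lemma 4.** *For every positive semidefinite $A$ on $(\mathbb R^d)^N$, there are $\lambda_n\ge0$ with $A\preceq\operatorname{diag}(\lambda_nI_d)$ and $\sum_n\lambda_n\le\frac\pi2\max_{c\in\mathcal C}c^\top Ac$.*

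*Proof.* Let $q$ denote the maximum. By semidefinite duality, it suffices to show $\operatorname{tr}(A\Sigma)\le\frac\pi2q$ whenever $\Sigma\succeq0$ has diagonal blocks of trace one.

Write $A=P^\top P$ and $\Sigma=Q^\top Q$, with column blocks $P_n$ and $Q_n$. Put $M=PQ^\top$, so that $\operatorname{tr}(A\Sigma)=\|M\|_F^2$ and $\|Q_n\|_F=1$.

For a standard Gaussian vector $\zeta$ and any matrix $Z$, we have $\mathbb E\|Z\zeta\|\ge\sqrt{2/\pi}\,\|Z\|_F$. This follows by diagonalizing $Z^\top Z$ and using concavity of the square root. Also, $\sum_n\|P_n^\top y\|=\max_{c\in\mathcal C}\langle Pc,y\rangle\le\sqrt q\,\|y\|$. Therefore
$$\|M\|_F^2=\sum_n\langle P_n^\top M,Q_n^\top\rangle\le\sum_n\|P_n^\top M\|_F\le\sqrt{\tfrac\pi2}\;\mathbb E\sum_n\|P_n^\top M\zeta\|\le\sqrt{\tfrac{\pi q}2}\,\|M\|_F.\qquad∎$$

## IV. Analysis

### A. Simulating admissible blocks with fair coins

By Lemma 3, Variant i in effect faces an adversary who picks admissible blocks adaptively. We show that fair coins can imitate this adversary at a constant loss of scale.

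The construction samples a tree of possible futures and chooses a path through it with random walks. Large, rare values are signalled while many candidates remain, and small values while few remain. Consecutive blocks overlap in a pipeline, so all scales are served at the same time.

The doubly exponential list sizes are borrowed from generic chaining [15]. The conclusion is a convex-order comparison in the spirit of [16], where tails are assumed in every direction rather than agent by agent.

**Lemma 5 (Pipelining).** *Let $D\ge2$, $T\ge D\log_2D$, $L\le T/D$ and $K=400$. Suppose that each of $X_1,\dots,X_L$ is admissible conditionally on its predecessors. Then they can be coupled with a fair sequence of length $T$ so that*
$$\mathbb E[G_T\mid X_1,\dots,X_L]=\frac1K\sum_{i=1}^LX_i .$$

*Proof.* The **scale** of $y\in\mathbb R^d$ is the least $j\ge0$ with $\|y\|^2\le2^{j+5}D$. Let $J$ be the scale of a vector of norm $D$, and let $\tau=\lfloor D/2\rfloor$. Then
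$$2^J\le\tau,\qquad\tau\ge D/3,\qquad(L+J)\tau\le T.$$
By Markov's inequality, an agent's component of an admissible vector has scale $j\ge1$ with probability at most
$$\sqrt2\,e^{-2^{j+2}}\le p_j:=2^{-2^{j+2}}.$$
Set $p_0=0$, and set $X_i=0$ for $i\notin[1,L]$.

*Step 1: the tree.* Below a root, build a tree with depths $i=1-J,\dots,L+J$. The children of a node are indexed by tuples of $J+1$ sign strings, numbered $0,\dots,J$, where string $j$ has length $2^j$.

A node $v$ at depth $i$ receives a label $X(v)$. It is drawn from the conditional law of $X_i$ given that the earlier terms equal the labels of its ancestors. Subtrees of siblings are conditionally independent given the ancestors.

For each agent $n$ and each $0\le j\le J$, let $\theta_n^j(v)$ be $X_n(v)\mathbf 1\{X_n(v)\text{ has scale }j\}$ minus its conditional mean given the ancestors. Then
$$\sum_j\theta^j_n(v)=X_n(v),\qquad\|\theta_n^j(v)\|\le2\sqrt{2^{j+5}D}.$$

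For $j\ge1$, also give $v$ a flag $f_n^j(v)\in\{0,1\}$. It equals $1$ whenever $X_n(v)$ has scale $j$. Otherwise it is randomized so that its probability of being $1$, given the ancestors, is exactly $p_j$. We use two consequences.

- If one flag is chosen at each node, the chosen flags are independent. Those strictly below a node are independent of its label.
- Given the ancestors, $\theta_n^j(v)$ is constant on the event $f_n^j(v)=0$.

*Step 2: the winning path.* Use $L+J$ phases of $\tau$ rounds, numbered $q=1-J,\dots,L$. In every round, draw fresh uniform signs $\xi_t^0,\dots,\xi_t^J$, independent of the tree.

In phase $q$, read $2^j$ bits from the sequence $\xi^j$ as in Section III-C, and call the resulting string $\sigma_{q+j}^j$. Strings $\sigma_i^j$ with $i-j<1-J$ are drawn uniformly before the first phase. Those with $i-j>L$ are drawn uniformly after the last.

The **winning path** takes the child $(\sigma_i^0,\dots,\sigma_i^J)$ at depth $i$. It is independent of the tree, so its labels have the law of $(X_i)$. We identify them with $(X_i)$.

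In phase $q$, **level $j$** consists of the nodes at depth $q+j$ whose path from the root agrees with all strings drawn before the phase. At depth $q+j$, exactly the strings $0,\dots,j$ are still undetermined. So level $j$ has
$$m_j=\prod_{k=0}^j2^{2^{k+1}-1}=2^{2^{j+2}-j-3}$$
nodes. Since $\sum_{j\ge1}m_jp_j\le1/8$,
$$z_j:=(1-p_j)^{m_j-1}\prod_{k=j+1}^J(1-p_k)^{m_k}\ge\tfrac78 .$$

*Step 3: the coins.* Fix a phase and an agent $n$. For a node $v$ at level $j$, let $v_0,\dots,v_j=v$ be its path through levels $0,\dots,j$. Put
$$S(v)=\sum_{k=0}^j\theta_n^k(v_k),\qquad\text{so that}\quad\|S(v)\|\le39\sqrt{2^jD}.$$

A node at level $j\ge1$ is **flagged** if $f_n^j(v)=1$. It is **selected** if it is the only flagged node in levels $j,\dots,J$. The two nodes at level $0$ are selected if no node in levels $1,\dots,J$ is flagged. At most two nodes are selected in total.

Let $v$ be at level $j$. If round $t$ lies in the $k$th interval of $\xi^j$, let $\xi_t(v)$ be $\xi_t^j$ times the $k$th sign of string $j$ in the index of $v$. In leftover rounds let $\xi_t(v)=0$. With $\mu_j=\mu(2^j,\tau)\ge\sqrt{2^jD/18}$, define
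$$c_{n,t}=\sum_{j=0}^J\ \sum_{v\text{ selected at level }j}\frac{\xi_t(v)\,S(v)}{K\mu_jz_j}.$$
Its norm is at most $2\cdot39\cdot\sqrt{18}\cdot\frac87/400<1$. Given the tree and all earlier randomness, $c_t$ is linear in the fresh signs. Hence the sequence is fair.

*Step 4: the conditional mean.* Condition on all strings $\sigma_i^j$, and on all labels and flags along the winning path. The signs and the tree remain independent. Nodes off the path keep their conditional laws given their ancestors.

For $v$ at level $j$, the sum of $\xi_t(v)$ over the phase has conditional mean $\mu_j\rho(v)$. Here $\rho(v)$ is $2^{-j}$ times the inner product of $\sigma^j_{q+j}$ with string $j$ of $v$. The winning node $w_j$ of level $j$ has $\rho(w_j)=1$. Also, $\rho$ sums to zero over each family of siblings within a level.

Let $e(v)$ be the conditional mean of $\mathbf 1\{v\text{ selected}\}S(v)$. By symmetry, $e$ takes one value on all the off-path members of a family. So families not containing $w_j$ contribute nothing. The contribution of level $j$ to the conditional mean of $K\sum_tc_{n,t}$ over the phase is therefore
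$$\frac{e(w_j)-e(w_j')}{z_j},\tag{3}$$
where $w_j'$ is any sibling of $w_j$ in level $j$.

Write $S_j=S(w_j)$, $f_j=f_n^j(w_j)$, and
$$P_j=\prod_{k=j+1}^J\frac{1-f_k}{1-p_k}.$$
At level $0$, $S(w_0')$ has mean zero and is independent of the off-path flags in levels $1,\dots,J$. Thus $e(w_0')=0$, and (3) equals $P_0S_0$.

For $j\ge1$, the independence of the flags gives
$$\frac{e(w_j)}{z_j}=f_jP_jS_j,\qquad\frac{e(w_j')}{z_j}=P_{j-1}\,\mathbb E\big[f_n^j(w_j')S(w_j')\big]=P_{j-1}\big(S_{j-1}-(1-p_j)S^\circ\big).$$
Here $S^\circ$ is the common value of $S$ on unflagged children of $w_{j-1}$. The last equality holds because $S(w_j')$ has conditional mean $S_{j-1}$.

If $f_j=1$, then $P_{j-1}=0$. If $f_j=0$, then $S^\circ=S_j$ and $(1-p_j)P_{j-1}=P_j$. In both cases (3) equals
$$P_jS_j-P_{j-1}S_{j-1}.$$
The levels telescope to $P_JS_J=\sum_j\theta_n^j(w_j)$.

Each pair of a depth $i\in[1,L]$ and a scale $j$ occurs in exactly one phase, namely $q=i-j$. All other depths have zero labels. Summing over the phases gives the $n$th component of $\sum_iX_i$, and the tower property finishes the proof. ∎

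### B. A universal factor

**Theorem 1 (Transfer of arbitrary guarantees).** *Let $\mathcal G$ be connected with diameter $D$, and let $T\ge D\log_2D$. If $B$ is achievable on the complete graph at horizon $T$, then $800B$ is achievable on $\mathcal G$ at horizon $T$.*

*Proof.* We may assume $D\ge2$. Let $L=\lceil T/(2D)\rceil\le T/D$ and $K=400$. After padding with zero coins, each game of Variant i has $L$ blocks. Define $\Psi_i$ on $iD\mathcal C$ by
$$\Psi_L(G)=KB^*(G/K),\qquad\Psi_{i-1}(G)=\sup_{X\text{ admissible}}\mathbb E\Psi_i(G+X).$$
These functions are bounded, because the convex function $B^*$ is continuous in the interior of $T\mathcal C$.

The value $\Psi_0(0)$ is the supremum of $K\,\mathbb EB^*(\sum_iX_i/K)$ over conditionally admissible sequences. For each such sequence, Lemma 5, Jensen's inequality and Lemma 1 give
$$\mathbb EB^*\Big(\sum_iX_i/K\Big)\le\mathbb EB^*(G_T)\le0.$$
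Hence $\Psi_0(0)\le0$.

At the start of block $i$ of a game, all agents know the sum $G$ of that game's earlier coins. They apply Lemma 3 to $\varphi=\Psi_i(G+\cdot)$, using a common rule to choose $(b,\epsilon)$. The block then earns at least $\Psi_i(G+\Delta)-\Psi_{i-1}(G)$.

By telescoping, a game with final coin sum $G$ earns at least $KB^*(G/K)\ge\langle G,u\rangle-KB(u)$ for every $u$. Add the two games and use (1). ∎

### C. The sharp constant

**Theorem 2 (Long-run upper bound).** *Let $B$ be achievable on the complete graph at horizon $T$, and let $r>0$. On every connected graph, Variant ii can ensure*
$$R_T(u)\le\sqrt{\pi/2}\;B(u)+C\,r\,T^{3/7}\qquad\text{for all }\|u\|\le r,$$
*where $C$ depends only on $N$ and $d$. In particular, $\kappa(\mathcal G)\le\sqrt{\pi/2}$.*

*Proof.* Let $\gamma_0=\sqrt{\pi/2}$. Constants in $O(\cdot)$ depend only on $N$ and $d$; recall that $D<N$. We may assume that $B$ is finite somewhere on the ball of radius $r$. Define
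$$\Phi_T(G)=\sup_{\|u\|\le r}\big[\langle G,u\rangle-\gamma_0B(u)\big],\qquad\Phi_{t-1}(G)=\max_{c\in\mathcal C}\frac{\Phi_t(G+\gamma_0c)+\Phi_t(G-\gamma_0c)}2 .$$
Each $\Phi_t$ is convex and $r$-Lipschitz, and $0\le\Phi_{t-1}-\Phi_t=O(r)$. The maximizers, multiplied by uniform signs, form a fair sequence. Hence $\Phi_0(0)\le\gamma_0\mathbb EB^*(G_T)\le0$ by Lemma 1.

We smooth these functions, as is done for nonlinear central limit theorems [17]. For $\nu>0$ and a standard Gaussian vector $\zeta$, let $\Psi_t(G)=\mathbb E\Phi_t(G+\nu\zeta)$. Then $\Psi_t$ is convex and $\Phi_t\le\Psi_t\le\Phi_t+O(r\nu)$. Moving two derivatives onto the Gaussian density gives
$$\|\nabla^3\Psi_t\|=O(r\nu^{-2}),\qquad\|\nabla^2\Psi_{t-1}-\nabla^2\Psi_t\|=O(r\nu^{-2}).\tag{4}$$

For each fixed $c\in\mathcal C$, averaging the recursion shows that $\Psi_{t-1}(G)\ge\frac12[\Psi_t(G+\gamma_0c)+\Psi_t(G-\gamma_0c)]$. Expand to second order, sum over $m$ consecutive times, and use (4). With $A=\nabla^2\Psi_t(G)$, we obtain
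$$\Psi_{t-m}(G)-\Psi_t(G)\ge\frac m2\cdot\frac\pi2\max_{c\in\mathcal C}c^\top Ac-O(rm^2\nu^{-2}).\tag{5}$$

Use blocks of length $m$. At the start of block $i$, let $t=im$, and let $G$ be the commonly known coin sum of the earlier blocks. Set $b=\nabla\Psi_t(G)$, and take $\lambda$ from Lemma 4 applied to $A$. The block earns
$$\langle b,\Delta\rangle+\frac12\sum_n\lambda_n\Big(\|\Delta_n\|^2-\sum_{s\in\text{block}}\|c_{n,s}\|^2\Big)\ \ge\ \langle b,\Delta\rangle+\frac12\Delta^\top A\Delta-\frac m2\sum_n\lambda_n .$$
By Taylor's theorem, (4) and (5), this is at least
$$\Psi_t(G+\Delta)-\Psi_{t-m}(G)-O(rm^3\nu^{-2}).$$

Telescope, using $\Psi_t\ge\Phi_T$ and $\Psi_0(0)\le O(r\nu)$. The regret on complete blocks is at most $\gamma_0B(u)+O(r\nu+rTm^2\nu^{-2})$.

The remaining rounds number $T'\le TD/m+m+D$. On them, local gradient descent from the origin with step $r/\sqrt{NT'}$ has total regret at most $r\sqrt{NT'}$. Choose $m=\lceil T^{1/7}\rceil$ and $\nu=T^{3/7}$. ∎

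### D. Lower bounds on the price

All examples from here on are scalar. They embed in $\mathbb R^d$ along a line.

**Lemma 6.** *Give each agent a vector $a_n\in\mathbb R^k$, and suppose $\Lambda:=\max_{\|v\|=1}\sum_n|\langle a_n,v\rangle|>0$. Let $X$ be the sum of a $\mathcal G$-fair sequence of length $m$, and let $\Gamma^2=\frac1m\mathbb E\|\sum_nX_na_n\|^2$. Then $\kappa(\mathcal G)\ge\Gamma/\Lambda$.*

*Proof.* Let $u^v_n=\langle a_n,v\rangle$. Gradients with respect to $v$ have norm at most $\Lambda$. So centralized gradient descent on $v$ with step $1/\sqrt T$ achieves
$$B_T(u)=\inf_{v:\,u^v=u}\frac{\sqrt T}2\big(\|v\|^2+\Lambda^2\big).$$

On $\mathcal G$, concatenate independent copies of the given sequence. The result is $\mathcal G$-fair. The vector $Y_T=T^{-1/2}\sum_nG_{n,T}\,a_n$ converges in law to a centered Gaussian $Y$ with $\mathbb E\|Y\|^2=\Gamma^2$.

If $\gamma>\kappa(\mathcal G)$, Lemma 1 gives, for every $\varrho>0$,
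$$\mathbb E\sup_{\|v\|\le\varrho}\Big[\langle Y_T,v\rangle-\frac\gamma2\|v\|^2\Big]\le\frac{\gamma\Lambda^2}2+o(1).$$
The supremum is nonnegative and continuous in $Y_T$. Letting $T\to\infty$ and then $\varrho\to\infty$ yields $\Gamma^2/(2\gamma)\le\gamma\Lambda^2/2$. ∎

**Theorem 3 (The price of missing edges).** *Let $\mathcal G$ be connected.*

*(a) If $\mathcal G$ has an independent set of size $\binom k2$, where $k\ge2$, then $\kappa(\mathcal G)^2\ge\frac{3k}{2(k+1)}$.*

*(b) If $\mathcal G$ is not complete, then $\kappa(\mathcal G)^2\ge9/8$.*

*(c) For every $\delta>0$, every $\mathcal G$ of sufficiently large diameter has $\kappa(\mathcal G)\ge\sqrt{\pi/2}-\delta$.*

*Proof.* Agents not mentioned below receive $a_n=0$ and zero coins.

(a) Index the independent set by pairs $1\le i<j\le k$, and let $a_{ij}=e_i-e_j$. Sorting the entries of $v$ gives $\sum_{i<j}|v_i-v_j|=\sum_i(2i-k-1)v_{(i)}$. Hence $\Lambda^2=k(k^2-1)/3$.

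Draw uniform signs $\xi_1,\dots,\xi_k$. Give agent $(i,j)$ the coin $\xi_i$ in round one and $-\xi_j$ in round two. Before round two it has seen only $\xi_i$, so this sequence is $\mathcal G$-fair. With $\bar\xi$ the average sign,
$$\sum_{i<j}(\xi_i-\xi_j)(e_i-e_j)=k(\xi-\bar\xi\mathbf 1).$$
Thus $\Gamma^2=k^2(k-1)/2$, and Lemma 6 applies.

(b) Use the same construction with $k=3$. Nobody sees $\xi_3$ in round one, and only agent $(2,3)$ sees $\xi_2$. Fairness therefore requires only that agents $(1,2)$ and $(2,3)$ be non-adjacent. Agent $(1,3)$ can be any third vertex.

(c) We use Grothendieck's spherical example; see [14]. Draw $y_1,\dots,y_M$ independently and uniformly from the unit sphere of $\mathbb R^k$, and let $a_i=y_i/M$. By the uniform law of large numbers, almost surely as $M\to\infty$,
$$\Lambda\to\alpha_k:=\mathbb E|\langle y_1,e_1\rangle|,\qquad\Sigma:=\frac1M\sum_iy_iy_i^\top\to\frac Ik .$$
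Fix such a realization. If $D\ge Mm$, place these $M$ agents along a geodesic, at pairwise distances at least $m$.

Let $Q_m$ be the nondecreasing map that sends $\mathcal N(0,1)$ to the law of a sum of $m$ uniform signs. Draw a standard Gaussian $\zeta\in\mathbb R^k$. Give agent $i$ a uniformly random sign string of length $m$ with sum $X_i=Q_m(\langle y_i,\zeta\rangle)$. Each string is marginally uniform, and none of these agents hears from another in time. So the sequence is $\mathcal G$-fair.

By the central limit theorem and equality of second moments, $X_i/\sqrt m\to\langle y_i,\zeta\rangle$ in $L^2$ as $m\to\infty$. Hence $m^{-1/2}\sum_iX_ia_i\to\Sigma\zeta$ in $L^2$. Letting $m\to\infty$ and then $M\to\infty$, we get
$$\Gamma/\Lambda\to\frac1{\sqrt k\,\alpha_k}.$$
This tends to $\sqrt{\pi/2}$ as $k\to\infty$. ∎

**Corollary 1 (Minimax regret).** *Let $U$ be compact with at least two points. Let $V_T^{\mathcal G}(U)$ and $V_T^{\rm cen}(U)$ be the minimax regrets against $U$ on a connected graph $\mathcal G$ and on the complete graph. Then*
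$$\sup_{\mathcal G,\,U}\ \limsup_{T\to\infty}\frac{V_T^{\mathcal G}(U)}{V_T^{\rm cen}(U)}=\sqrt{\frac\pi2}.$$

*Proof.* Choose $c\in\mathcal C$ such that $\langle c,\cdot\rangle$ is not constant on $U$. Lemma 1 with independent coins $\pm c$ gives $V_T^{\rm cen}(U)=\Omega(\sqrt T)$. Theorem 2 then yields the upper bound.

For the lower bound, take $U=\{u^v:\|v\|\le1\}$ in Theorem 3(c). Gradient descent gives $V_T^{\rm cen}(U)\le\Lambda\sqrt T$. Lemma 1 gives $\liminf_TV_T^{\mathcal G}(U)/\sqrt T\ge\mathbb E\|Y\|$, with $Y$ as in Lemma 6. As $m$ and then $M$ grow, the covariance of $Y$ tends to $I/k^2$. So $\mathbb E\|Y\|/\Gamma$ tends to $\mathbb E\|\zeta\|/\sqrt k$, which tends to one as $k\to\infty$. ∎

### E. The warm-up is necessary

**Theorem 4.** *For every even $D\ge4$, there are a graph $\mathcal G$ of diameter $D$ and a finite set $U$ such that, for all $T\ge D$,*
$$V_T^{\mathcal G}(U)\ge\frac1{70}\sqrt{\frac{D\ln D}T}\;V_T^{\rm cen}(U).$$

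*Proof.* Let $\mathbb F$ be the field with $2^D$ elements, and let $H=\sum_{s=1}^D1/s\ge\ln(D+1)$. For $s=1,\dots,D$, fix $E_s\subset\mathbb F$ of density $2^{-s}$.

Glue paths of length $D/2$ at a common endpoint, with one leaf for each triple $(s,a,b)\in[D]\times\mathbb F^2$. Let $U=\{u^\omega:\omega\in\mathbb F\}$, where $u^\omega$ vanishes off the leaves and
$$u^\omega_{s,a,b}=4^{-D}\,2^s\,s^{-3/2}\,I^\omega_{s,a,b},\qquad I^\omega_{s,a,b}=\mathbf 1\{a\omega+b\in E_s\}.$$

*Lower bound on $\mathcal G$.* Draw $\omega$ uniformly. Give each leaf with $a\ne0$ a string of $D$ uniform signs, from which $s$ bits are read as in Section III-C. Condition the string on all $s$ bits being positive if $I^\omega_{s,a,b}=1$, and on the complementary event otherwise. All other coins are zero.

The indicator equals one with probability $2^{-s}$, so each string is marginally uniform. Leaves are at distance $D$ from each other, so the coins are $\mathcal G$-fair. Lemma 1 and (2) give
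$$V_T^{\mathcal G}(U)\ge\mathbb E\langle G_T,u^\omega\rangle\ge\tfrac12\sum_ss^{-3/2}\sqrt{sD/6}=\tfrac12H\sqrt{D/6}.$$

*Upper bound on the complete graph.* We play mixtures $\sum_\omega w_\omega u^\omega$. Up to a term independent of $\omega$, the gain $\langle c,u^\omega\rangle$ equals $f(\omega)=\sum_ss^{-3/2}f_s(\omega)$, where
$$f_s(\omega)=4^{-D}\sum_{a,b}c_{s,a,b}\,(2^sI^\omega_{s,a,b}-1).$$
We have $|f_s|\le2$. Under uniform $(a,b)$, the indicators for distinct $\omega$ are pairwise independent. Bessel's inequality therefore gives $\sum_\omega f_s(\omega)^2\le2^s$.

For a positive probability vector $w$, put $\ell_\omega=\ln(e/w_\omega)$ and $\|f\|_w^2=\sum_\omega w_\omega\ell_\omega f(\omega)^2$. The terms of $f(\omega)$ with $s\ge\ell_\omega$ total at most $6/\sqrt{\ell_\omega}$ in absolute value. If $s<\ell_\omega$, then $w_\omega\ell_\omega\le se^{1-s}$. Hence
$$\|f\|_w\le6+\sqrt e\sum_{s\ge1}\frac{(2/e)^{s/2}}s<10 .$$

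Let $\psi(w)=-\sum_\omega\int_0^{w_\omega}\ln\ln(e/y)\,dy$. Its Hessian is diagonal with entries $1/(w_\omega\ell_\omega)$. By Cauchy–Schwarz,
$$\langle f,\delta\rangle^2\le100\,\delta^\top\nabla^2\psi(w)\,\delta\quad\text{for all }\delta.\tag{6}$$
Also $\psi\le0$. Its minimum is at the uniform vector, where Jensen's inequality gives $\psi\ge-\ln(2+D\ln2)\ge-H$.

Let $f^t$ be the gain vector of round $t$. Play the maximizer $w_t$ of $A_t(w)=\sum_{t'<t}\langle f^{t'},w\rangle-\psi(w)/\eta$. By (6),
$$A_t(w)\le A_t(w_t)-\frac{\langle f^t,w-w_t\rangle^2}{200\eta},$$
and so $\max A_{t+1}\le\max A_t+\langle f^t,w_t\rangle+50\eta$. Summing bounds the regret by $H/\eta+50\eta T$. The best $\eta$ gives $V_T^{\rm cen}(U)\le\sqrt{200HT}$. Comparing the two bounds proves the claim. ∎

## V. Operational details

The agents must know $T$, $D$ and the target guarantee $B$. Variant ii also uses the radius $r$. Variant i needs no bound on the comparators, so it is parameter-free whenever $B$ is.

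Only block sums are transmitted, which amounts to $O(Nd)$ numbers per edge per block. The upper bounds use the graph only through the fact that flooding ends within $D$ rounds. They therefore extend to directed and time-varying networks with that property, with the constant in Theorem 2 then depending on $D$ as well.

The block parameters come from a dynamic program in dimension $Nd$. We make no claim of computational efficiency for general $B$, and the constant $800$ has not been optimized.

## VI. Conclusion

The independence of local regret from the topology, proved in [1] for a common comparator, extends to arbitrary personalized guarantees at a bounded price. The price is a universal constant once the horizon reaches order $D\log D$, and its worst long-run value is exactly $\sqrt{\pi/2}$.

Two questions remain open. One is the limiting price of large stars, which lies between $\sqrt{3/2}\approx1.225$ and $\sqrt{\pi/2}\approx1.253$. The other is whether a universal factor is possible with messages of $O(d)$ numbers per round, as in gossip.
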